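# Recoverability with Incomplete Data: Necessary and Sufficient Conditions in the Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan, Thoemmes and Pearl gave sufficient conditions for recovering the mean, variance and covariance of a linear Gaussian model from data that are Missing Not At Random (MNAR). We replace these conditions by one system of linear equations. It holds for generic mechanisms in every missingness graph, with latent variables, self-masking and dependent indicators allowed. We prove the system complete for graphs with one partially observed variable, and for all graphs relative to the independence assumptions on which the earlier conditions rest. This gives a necessary and sufficient condition for recovering each mean, and one for determining each variance or covariance up to finitely many values. We also give non-iterative $\sqrt n$-consistent estimators, and show that deciding recoverability is NP-hard.

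## 1 Introduction

Data are MNAR when the chance that a value goes unrecorded depends on values that we do not see. The cause may be the value itself, which is known as *self-masking*. It may also be another incomplete variable, or a trait that was never measured. An analyst can often name these causes, but can rarely give the function by which they act.

Mohan, Thoemmes and Pearl [2018], henceforth MTP, showed that naming the causes can be enough in a linear Gaussian model. They find a regression that is undistorted by missingness and solve it for one unknown moment at a time. Their conditions are only sufficient. Each requires a conditional independence given measured variables, and their algorithm for a self-masked variance is confined to Markovian graphs.

Related regression arguments appear in Brown [1990], Little [1994] and Tang *et al.* [2003]. The closest later work is Sportisse *et al.* [2020], which treats a rank-$r$ factor model with $r$ pivot variables that do not affect missingness. Other Gaussian results assume a mechanism that is parametric (Miao *et al.* [2016]), known (Bhattacharyya *et al.* [2025]) or restricted in its tails (Morikawa *et al.* [2026]). Li *et al.* [2023] identify a self-masking model in which the association between indicators does not vary with the outcomes. Nabi *et al.* [2020] have a complete criterion for the nonparametric full law, but it excludes all self-masking. Cai and Kuroki [2008] and Dai *et al.* [2025] study the covariance structure of a single selected sample. We know of no earlier converse to the results of MTP.

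This paper determines what the assumptions of MTP allow one to recover. The answer is strictly more than their procedures find. For instance, the whole distribution can be recoverable when every variable is incomplete and none of their conditions holds. We begin by fixing the model.

## 2 Preliminaries

### 2.1 Missingness Graphs

An m-graph $G$ (Mohan *et al.* [2013]) is a DAG on substantive variables $X=(X_j)$ and missingness indicators. The substantive variables are fully observed ($V_o$), partially observed ($V_m$) or latent ($U$), and we put $V=V_o\cup V_m$. Each $i\in V_m$ has an indicator $R_i$, equal to $0$ when $X_i$ is recorded. No indicator is a parent of a substantive variable. A latent variable adjacent only to indicators is called a *noise parent* and is not counted in $X$.

Let $N_i$ be the set of substantive variables with a directed path to $R_i$ whose other nodes are all indicators. For $B\subseteq V_m$ put

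$$S_B=V_o\cup B,\qquad N_B=\bigcup_{i\in B}N_i .$$

We write $S$ and $N$ when $B$ is clear. The records with $R_B=0$ display $X_S$, and the graph implies

$$R_B\perp\!\!\!\perp X\mid X_{N_B}\qquad\text{for all }B\subseteq V_m. \tag{1}$$

**Definition 1.** *$G$ is **saturated** if every member of $N_i$ is a parent of $R_i$, and either $|V_m|=1$ or all indicators share a noise parent.*

The shared parent may be read as a respondent's general reluctance to answer. Every m-graph can be saturated without changing the sets $N_B$.

Saturation also preserves every d-separation $X_j\perp\!\!\!\perp R_B\mid X_Z$. Indeed, an open path that reaches an indicator must remain directed from there on, since a collider at an indicator would block it. These are the only statements about indicators that MTP use. So a necessity result for saturated graphs also applies to an arbitrary graph, if one assumes only its linear model and (1).

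### 2.2 Quasi-linear Models

As in MTP, each $X_j$ is a linear function of its parents, with a free intercept, plus an independent Gaussian error of positive variance. Each $R_i$ is an arbitrary measurable function of its parents and its own error.

Thus $X\sim\mathcal N(\mu,\Sigma)$. The mean $\mu$ is unrestricted, and $\Sigma$ is a polynomial function of the vector $\eta$ of path coefficients and error variances. We write $\theta=(\mu,\Sigma)$. All parameters below belong to this model.

Let $r_B$ be the largest rank of $\Sigma_{NS}$ in the model. We call $\theta$ *regular* if it attains every $r_B$, which is the case for almost all $\eta$.

The number $r_B$ can be read from the graph. A trek is a pair of directed paths from a common source, the first ending in $N$ and the second in $S$. By the trek separation theorem (Sullivant *et al.* [2010]), $r_B$ is the least value of $|C_1|+|C_2|$ such that every trek meets $C_1$ on its first path or $C_2$ on its second. This is a minimum cut.

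### 2.3 Recoverability

The *manifest distribution* is the law of the indicators and the recorded values. We assume throughout that $P(R=0)>0$. Let $\mu_{\|B}$ and $\Sigma_{\|B}$ be the mean and covariance of $X_S$ given $R_B=0$. Define

$$K_B(t)=\log E\big(e^{t^\top X_S}\mid R_B=0\big),\qquad 
\mathcal G_B=\{a\in\mathbb R^S:\ \nabla^2K_B(t)\,a\text{ is constant in }t\}.$$

The function $K_B$ is finite and real-analytic on $\mathbb R^S$. The space $\mathcal G_B$ is determined by the manifest distribution. It is the Gaussian subspace of non-Gaussian component analysis (Blanchard *et al.* [2006]).

**Definition 2.** *A manifest distribution is **nondegenerate** if $\dim\mathcal G_B=|S_B|-r_B$ for every $B$. A quantity $Q$ is **recoverable** at a regular $\theta$ if $Q(\theta')=Q(\theta)$ whenever $\theta$ and $\theta'$, with any mechanisms, generate the same nondegenerate manifest distribution.*

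Nondegeneracy is our one addition to the setting of MTP. It is a property of the observed data, and competing mechanisms remain unrestricted. The next section shows that it is generic and that it cannot simply be dropped.

## 3 Shielded Combinations

**Definition 3.** *The combination $a^\top X_S$ is **shielded** from $R_B$ if it is uncorrelated with $X_N$. The space of such coefficient vectors is*

$$\mathcal A_B(\Sigma)=\{a\in\mathbb R^S:\ \Sigma_{NS}\,a=0\}.$$

In particular $\mathcal A_\emptyset=\mathbb R^{V_o}$. We pad vectors and matrices with zeros when they must be indexed by $V$.

Put $w_B(x_N)=P(R_B=0\mid X=x)$. Tilting the Gaussian law by $e^{t^\top X_S}$ shifts $X_N$ by $\Sigma_{NS}t$. Therefore

$$K_B(t)=t^\top\mu_S+\tfrac12t^\top\Sigma_{SS}t+g(t),\qquad g(t)=\log\frac{E\,w_B(X_N+\Sigma_{NS}t)}{P(R_B=0)}. \tag{2}$$

The moment identities in the next lemma are a form of the Pearson–Lawley selection formulae (Lawley [1943]).

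**Lemma 1.** *Every $a\in\mathcal A_B$ lies in $\mathcal G_B$ and satisfies*

$$a^\top\mu_S=a^\top\mu_{\|B},\qquad \Sigma_{SS}\,a=\Sigma_{\|B}\,a. \tag{3}$$

*If no nonzero linear combination of $X_N$ is Gaussian given $R_B=0$, then $\mathcal G_B=\mathcal A_B$.*

*Proof.* For $a\in\mathcal A_B$ the function $g$ is constant in direction $a$. Hence $a^\top\nabla K_B(t)=a^\top\mu_S+a^\top\Sigma_{SS}t$. Evaluating at $0$ and differentiating in $t$ give the first claim.

Now put $F=\Sigma_{SN}\Sigma_{NN}^{-1}$ and write $X_S=FX_N+\xi$. The vector $\xi$ is Gaussian and, by (1), independent of $(X_N,R_B)$. If $a\in\mathcal G_B$, then $K_B(sa)$ is quadratic in $s$. So the cumulant generating function of $a^\top FX_N$ given $R_B=0$ is quadratic too. The hypothesis forces $F^\top a=0$, that is, $a\in\mathcal A_B$. □

**Lemma 2.** *Fix any m-graph and a regular $\theta$. Describe a mechanism by the functions $P(R_i=0\mid\text{parents})$, with the uniform norm. The mechanisms with a nondegenerate manifest distribution form an open dense set.*

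Proof: See Appendix 8.1.

### 3.1 A Latent Cause of Missingness: An Example

**Example 1.** Let $Z$ be fully observed, $Y$ partially observed and $U$ latent. Take the edges $U\to Z$, $U\to Y$, $Z\to Y$ and $U\to R_Y$, with nonzero path coefficients. No measured variable separates $Y$ or $Z$ from $R_Y$, so the results of MTP do not apply.

The combination $Y-\beta Z$ is shielded for $\beta=cov(Y,U)/cov(Z,U)$. By (3),

$$E(Y)=E(Y\mid R_Y=0)+\beta\,\big(E(Z)-E(Z\mid R_Y=0)\big).$$

Among complete records, $(Z,Y)$ is a linear function of $U$ plus independent Gaussian noise. Their third cumulants therefore give

$$\beta=\mathrm{cum}(Y,Z,Z)/\mathrm{cum}(Z,Z,Z)$$

whenever the denominator is nonzero. Geary [1942] used this ratio for errors in variables, and Boldt [1974] used third moments to correct for selection on an unobserved variable.

Some restriction on the mechanism is needed here. Take $w(u)=\frac12e^{-(u-E(U)-1)^2/2}$, which makes the complete records exactly Gaussian. Replacing the structural equation of $Y$ by its complete-case regression on $Z$ leaves the manifest distribution unchanged. It replaces $\beta$ in the formula for $E(Y)$ by the regression slope. By (3) the slope differs from $\beta$, because $cov(Y-\beta Z,Z)\neq0$. Since $E(Z)\ne E(Z\mid R_Y=0)$, the two models disagree on $E(Y)$.

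## 4 Exact Conditions for Mean, Variance and Covariance

Our main theorem says that the data reveal the shielded combinations and their moments, and in general nothing more.

**Theorem 1** (Soundness and completeness). *Let $\theta$ be regular. Consider the following linear equations in $\theta'=(\mu',\Sigma')$:*

$$a^\top(\mu'-\mu)_S=0,\qquad a^\top(\Sigma'-\Sigma)_{S,\,S\cup N}=0\qquad\text{for all }B\subseteq V_m,\ a\in\mathcal A_B(\Sigma). \tag{4}$$

*(a) In any m-graph, if $\theta$ and $\theta'$ generate the same nondegenerate manifest distribution, then $\mathcal A_B(\Sigma')=\mathcal G_B=\mathcal A_B(\Sigma)$ for all $B$, and (4) holds.*

*(b) In a saturated m-graph there is a strictly positive, nondegenerate manifest distribution that is generated by every solution $\theta'$ of (4) in some neighborhood of $\theta$, including $\theta$ itself.*

*Proof.* (a) By Lemma 1, $\mathcal A_B(\Sigma')\subseteq\mathcal G_B$. Also $\dim\mathcal A_B(\Sigma')\ge|S|-r_B=\dim\mathcal G_B$. So the two spaces are equal, and the same holds for $\Sigma$. This gives the equations for the columns in $N$. The others follow by applying (3) to both models.

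(b) One mechanism must match all $2^{|V_m|}$ patterns at once, while each indicator sees only its own parents. Appendix 8.2 constructs it. □

Let $\Pi_B$ be the orthogonal projector onto $\mathcal G_B$. A superscript $+$ denotes the Moore–Penrose inverse, and $e_Y$ is the coordinate vector of $Y\in V$.

**Theorem 2** (Recovering a mean). *Let $\theta$ be regular. In any m-graph, $E(Y)$ is recoverable if*

$$e_Y\in\sum_{B\subseteq V_m}\mathcal A_B(\Sigma), \tag{5}$$

*and it is then given by*

$$E(Y)=e_Y^\top\Big(\sum_B\Pi_B\Big)^{+}\sum_B\Pi_B\,\mu_{\|B}. \tag{6}$$

*In a saturated m-graph, (5) is also necessary.*

*Proof.* Put $\Pi=\sum_B\Pi_B$. Theorem 1(a) and (3) give $\Pi\mu_V=\sum_B\Pi_B\mu_{\|B}$. The range of a sum of orthogonal projectors is the sum of their ranges. So (5) implies $e_Y^\top\Pi^+\Pi=e_Y^\top$, which proves (6). The same formula holds for every $\theta'$ with this manifest distribution.

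If (5) fails, there is a vector $\delta$ orthogonal to every $\mathcal A_B$ with $\delta_Y\ne0$. Then $(\mu+s\delta,\Sigma)$ solves (4) for all $s$, and Theorem 1(b) applies. □

Condition (5) compares the ranks of two matrices that are rational in $\eta$. It therefore holds for almost all $\eta$ or for almost none, so it is a property of the graph.

Theorems 1, 4 and 5 of MTP are triangular instances of (5). Each of their d-separations says that one regression residual is shielded, and they solve the resulting equations in sequence. They need no nondegeneracy because least squares identifies such a residual directly.

For second moments, let $\mathcal L$ be the space of symmetric matrices $\Delta$ such that $a^\top\Delta_{S,S\cup N}=0$ for all $B$ and all $a\in\mathcal A_B(\Sigma)$. Let $\mathcal T$ be the image of the differential of $\eta\mapsto\Sigma$.

**Theorem 3** (Recovering a variance or covariance). *Let $i,j\in V$, possibly with $i=j$.*

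*(a) Let $\theta$ be regular. If $\Delta_{ij}=0$ for all $\Delta\in\mathcal L$, then $\Sigma_{ij}$ is recoverable. It is the $(i,j)$ entry of any symmetric solution $\Sigma'$ of*

$$\Pi_B\Sigma'_{SS}=\Pi_B\Sigma_{\|B},\qquad \Pi_B\Sigma'_{SN}=0\qquad(B\subseteq V_m). \tag{7}$$

*The condition is necessary if $G$ is saturated and its substantive DAG is complete.*

*(b) For any substantive DAG and almost every $\eta$ the following holds. If $\Delta_{ij}=0$ for all $\Delta\in\mathcal L\cap\mathcal T$, each nondegenerate manifest distribution generated by $\theta$ leaves only finitely many values for $\Sigma_{ij}$. Otherwise, if $G$ is saturated, one such distribution is compatible with a whole interval of values.*

*Proof.* (a) By Theorem 1(a) and (3), every compatible covariance matrix solves (7). Two solutions differ by an element of $\mathcal L$. For necessity, a complete DAG allows every positive definite matrix. So Theorem 1(b) applies to $(\mu,\Sigma+s\Delta)$ for $\Delta\in\mathcal L$ and small $s$.

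(b) For regular $\eta$, regard $\Pi_B$ as the projector onto $\mathcal A_B(\Sigma)$, and put $\Phi(\eta)=(\Pi_B,\Pi_B\Sigma_{SS})_B$. If $M$ consists of $r_B$ independent rows of $\Sigma_{NS}$, then $\Pi_B=I-M^\top(MM^\top)^{-1}M$. So $\Phi$ is rational, and smooth on the regular set.

We claim that a direction with $d\Sigma=\Delta$ has $d\Phi=0$ exactly when $\Delta\in\mathcal L$. Differentiating $\Sigma_{NS}\Pi_B=0$ gives

$$\Delta_{NS}\Pi_B+\Sigma_{NS}\,d\Pi_B=0.$$

Thus $d\Pi_B=0$ implies $\Delta_{NS}\Pi_B=0$. Conversely, $\Delta_{NS}\Pi_B=0$ puts the columns of the symmetric matrix $d\Pi_B$ in $\mathcal A_B$. Then $d\Pi_B=\Pi_B(d\Pi_B)\Pi_B$, which vanishes because $\Pi_B^2=\Pi_B$. Finally, when $d\Pi_B=0$ we have $d(\Pi_B\Sigma_{SS})=\Pi_B\Delta_{SS}$. This proves the claim.

For almost every $\eta$, both $d\Phi$ and $d(\Phi,\Sigma_{ij})$ have their maximal ranks. By the claim, the condition in (b) says that these ranks agree.

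If they agree, the Jacobian criterion for algebraic dependence gives an identity $\sum_kc_k(\Phi)\Sigma_{ij}^k=0$. Here the $c_k$ are polynomials and some $c_k(\Phi(\eta))$ is not identically zero. We discard its zero set. By continuity the identity holds at every regular parameter. By Theorem 1(a), every compatible $\eta'$ is regular and has $\Phi(\eta')=\Phi(\eta)$. Hence $\Sigma'_{ij}$ is a root of one fixed nonzero polynomial.

If the ranks differ, the constant rank theorem gives a curve through $\eta$ on which $\Phi$ is constant and $\Sigma_{ij}$ has nonzero derivative. With $\mu$ fixed, this curve solves (4), and Theorem 1(b) applies. □

**Example 2.** Let $U_1,U_2$ be independent latent parents of four partially observed variables, with a generic $4\times2$ loading matrix $\Lambda$. Let $R_1,R_2$ depend on $U_1$, and let $R_3,R_4$ depend on $U_2$. No condition of MTP holds. No single $\mathcal A_B$ contains a coordinate vector, so a sequential procedure has no starting point.

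Suppose $\delta$ is orthogonal to all $\mathcal A_B$. The set $B=V$ gives $\delta=\Lambda c$. Then $B=\{1,2\}$ gives $c_2=0$, and $B=\{3,4\}$ gives $c_1=0$. Similarly, any $\Delta\in\mathcal L$ has $\Delta_{VV}=\Lambda M\Lambda^\top$, and the same two sets force both rows of $M$ to vanish. Hence all means, variances and covariances of the four variables are recoverable.

A graph with one partially observed variable is always saturated. For such graphs the answer is simple, whatever the latent structure.

**Corollary 1.** *Let $V_m=\{Y\}$, let $N$ be the parents of $R_Y$, and let $\theta$ be regular. The following are equivalent:*

1. *$E(Y)$ is recoverable.*
2. *$\mu_V$ and $\Sigma_{VV}$ are recoverable.*
3. *$\operatorname{rank}\Sigma_{N,V_o}=\operatorname{rank}\Sigma_{N,V}$.*

*For almost all $\eta$, the last condition is the equality of two minimum cuts.*

*Proof.* Since $\mathcal A_\emptyset=\mathbb R^{V_o}$, condition (5) says that some $a\in\mathcal A_{\{Y\}}$ has $a_Y\ne0$. This is condition 3. Given such an $a$, take $\Delta\in\mathcal L$. Its block on $V_o$ is zero. The equations $a^\top\Delta_{Vj}=0$ give $\Delta_{Yj}=0$, first for $j\in V_o$ and then for $j=Y$. Apply Theorems 2 and 3(a). □

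## 5 Recoverability in Complex MNAR Models

### 5.1 Recovering Many Self-masked Variables

Suppose $N_i\subseteq\{i\}$ for all $i\in V_m$, and call $X_i$ self-masked if $N_i=\{i\}$. Join two members of $V$ when their covariance is nonzero. Latent confounders and dependent indicators are allowed. The next theorem extends the two-variable argument of Brown [1990] and Little [1994]: one variable that is not self-masked suffices for its entire connected component.

**Theorem 4.** *Let $W$ be the connected component of $Y$. If some $Z\in W$ is not self-masked, then $\mu_W$ and $\Sigma_{WW}$ are determined by the manifest distribution, even a degenerate one. Otherwise, if $G$ is saturated, neither $E(Y)$ nor $var(Y)$ is recoverable.*

*Proof.* We show by induction that the law of $X_T$ is determined for every connected set $T$ containing $Z$. For $T=\{Z\}$ this holds because $Z$ is fully observed or independent of $R_Z$.

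Let $|T|\ge2$. By (1), $Z$ is independent of the indicators of $T$ given the other members of $T$. The records that display $X_T$ therefore determine the regression

$$Z=c+\sum_{k\in T\setminus\{Z\}}\beta_kX_k+\epsilon$$

and $var(\epsilon)$. Lemma 3 in Appendix 8.3 supplies $j\neq Z$ with $\beta_j\ne0$ and $T\setminus\{j\}$ connected. The law of $X_{T\setminus\{j\}}$ is known by induction. The residual $\epsilon$ has mean zero, covariance $var(\epsilon)$ with $Z$, and covariance zero with the regressors. So the Gaussian law of $(X_{T\setminus\{j\}},\epsilon)$ is known. Solving the regression for $X_j$ completes the step.

Now suppose every member of $W$ is self-masked. Then $S\cap W\subseteq N$ for every $B$. For $a\in\mathcal A_B$ this gives $\Sigma_{S\cap W,S\cap W}\,a_{S\cap W}=0$, so $a$ vanishes on $W$. Thus $a^\top X_S$ does not involve $Y$ and is uncorrelated with it. Shifting or rescaling $Y$ stays within the model and preserves (4). Every $\theta$ is regular here, since $N\subseteq S$, so Theorem 1(b) applies. □

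### 5.2 Recovering a Mean when the Data are Degenerate

Familiar mechanisms can be degenerate, for example by depending on several parents through one linear index. Formula (6) survives under a weaker hypothesis, which rules out the Gaussian window of Example 1.

**Theorem 5.** *Suppose that $var(a^\top X_S\mid R_B=0)\ge var(a^\top X_S)$ for all $B$ and all $a\in\mathcal G_B$. Then (6) holds whenever $e_Y\in\sum_B\mathcal G_B$, and in particular whenever (5) holds.*

*The hypothesis is satisfied if, for every $B$ and every $\varepsilon>0$, there is a constant $c_\varepsilon$ with $-\log w_B(x)\le\varepsilon|x|^2+c_\varepsilon$. This covers logistic mechanisms and mechanisms bounded away from zero.*

*Proof.* Let $a\in\mathcal G_B$. By (2), $a^\top\nabla g(t)=c+b^\top t$, where $c=a^\top(\mu_{\|B}-\mu_S)$ and $b=(\Sigma_{\|B}-\Sigma_{SS})a$. Hence

$$g(t+sa)=g(t)+s\,(c+b^\top t)+\tfrac12s^2\,b^\top a .$$

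The hypothesis says that $b^\top a\ge0$. But $g$ is bounded above, since $w_B\le1$. So $c+b^\top t=0$ for every $t$. Thus (3) holds on all of $\mathcal G_B$, and the calculation in Theorem 2 gives (6).

Under the growth condition, Jensen's inequality gives $g(t)\ge-o(|t|^2)$. The display at $t=0$ then forces $b^\top a\ge0$. □

Under this hypothesis, neither the condition $e_Y\in\sum_B\mathcal G_B$ nor formula (6) requires knowledge of the graph.

### 5.3 Deciding Recoverability

Condition (5) ranges over exponentially many sets. Unless P = NP, it has no polynomial-time equivalent.

**Theorem 6.** *Given a saturated m-graph, it is NP-hard to decide whether $E(Y)$ is recoverable for almost all $\eta$.*

*Proof.* Take a CNF formula. Create partially observed roots $Y$ and $X_o$, one for each occurrence $o$ of a literal. For each clause create a latent variable whose parents are $Y$ and the occurrences in that clause. Let $N_Y$ consist of the clause variables. Let $N_o$ consist of the occurrences of the literal opposite to $o$. Saturate the graph, and take a regular $\theta$ with nonzero path coefficients.

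Each $e_o$ lies in $\mathcal A_{\{o\}}$. So (5) holds exactly when some $\mathcal A_B$ contains a vector $a$ with $a_Y\ne0$.

Given a satisfying assignment, let $B$ contain $Y$ and one true occurrence from each clause. Put $a_Y=1$, and choose each $a_o$ to cancel the covariance with its clause variable. The remaining members of $N_B$ are false occurrences, which are independent of $X_B$. Hence $a\in\mathcal A_B$.

Conversely, let $a\in\mathcal A_B$ have $a_Y\ne0$. Zero covariance with the clause variables requires an occurrence with $a_o\ne0$ in every clause. Two such occurrences $o,o'$ cannot be opposite, for then $o'\in N_B$ while $cov(a^\top X_B,X_{o'})=a_{o'}var(X_{o'})\ne0$. Making all these occurrences true satisfies the formula. □

## 6 Estimation from Finite Samples

We locate $\mathcal G_B$ from Hessians of a generating function, an idea used in source separation by Kawanabe and Theis [2006]. Put

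$$M_B=\int_{|t|\le1}\big(\nabla^2K_B(t)-\nabla^2K_B(0)\big)^2\,dt .$$

By analyticity, $\ker M_B=\mathcal G_B$. Given $n$ independent records, to *trim* a matrix is to set its singular values below $n^{-1/4}$ to zero.

**Algorithm 1** RecoverMoments

1. For each $B$, compute $\hat\mu_{\|B}$, $\hat\Sigma_{\|B}$ and $\hat M_B$ from the empirical law of the records with $R_B=0$.
2. Trim $\hat M_B$, and let $\hat\Pi_B$ be the projector onto its kernel.
3. Evaluate (6), and solve (7) by the Moore–Penrose inverse. Trim each matrix before inverting it.

**Theorem 7.** *For each fixed model, Algorithm 1 estimates the means in Theorems 2 and 5, and the covariances in Theorem 3(a), with error $O_P(n^{-1/2})$.*

*Proof.* Consider the functions $x^\alpha e^{t^\top x}$ with $|\alpha|\le2$ and $|t|\le1$. They are Lipschitz in $t$, with a Lipschitz constant that is square integrable given $R_B=0$. A class with this property and a bounded finite-dimensional index set is Donsker (van der Vaart [1998], Example 19.7). So their sample means have uniform error $O_P(n^{-1/2})$. The moment generating function is bounded away from zero on the unit ball. Hence $\hat M_B$, $\hat\mu_{\|B}$ and $\hat\Sigma_{\|B}$ have this error too.

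By Weyl's inequality, trimming an estimate with error $O_P(n^{-1/2})$ preserves that rate and gives the correct rank with probability tending to one. Kernel projectors and Moore–Penrose inverses are smooth on matrices of fixed rank. Applying this in steps 2 and 3 proves the theorem. □

## 7 Conclusions

We showed that shielded combinations account for everything that is locally recoverable from a linear Gaussian model and the independencies (1). For means the resulting criterion is exact globally. It handles latent causes of missingness, needs no fully observed variable, and comes with a $\sqrt n$-consistent estimator.

The results have three limits. When indicators are known to be conditionally independent, more may be recoverable (compare Li *et al.* [2023]), and our conditions are then only sufficient. Theorem 3(b) does not decide whether its finite set of values is a singleton. The rate in Theorem 7 is not claimed uniformly near degenerate mechanisms.

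## 8 Appendix

### 8.1 Proof of Lemma 2

Fix $B$. By analyticity, $\mathcal G_B$ is the common kernel of the matrices $\partial^\alpha\nabla^2K_B(0)$ with $|\alpha|\ge1$. Lemma 1 gives $\dim\mathcal G_B\ge|S|-r_B$. Equality holds exactly when the stack of these matrices has a nonzero minor of order $r_B$.

Such a minor is a polynomial in finitely many integrals $E(X_S^\alpha\mathbf 1\{R_B=0\})$, divided by a power of $P(R_B=0)$. These integrals are continuous in the mechanism, and polynomial along any segment of mechanisms. So the set where $P(R_B=0)>0$ and equality holds is open. It is dense once it is nonempty, because a segment starting in it lies in it except at finitely many points.

To see that it is nonempty, let $R_i=0$ exactly when all its indicator parents are $0$ and all its substantive parents lie in $[-1,1]$. Then $R_B=0$ is the event $X_N\in[-1,1]^N$. Given this event, every nonzero combination of $X_N$ is bounded and nonconstant, so Lemma 1 gives $\mathcal G_B=\mathcal A_B$. Intersecting over the finitely many sets $B$ finishes the proof. □

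### 8.2 Proof of Theorem 1(b)

Throughout, $\theta'$ ranges over the solutions of (4) in a neighborhood of $\theta$, which we shrink finitely many times. Equations (4) give $\mathcal A_B(\Sigma)\subseteq\mathcal A_B(\Sigma')$. Rank cannot drop near $\Sigma$, so the two spaces are equal.

A *bump* with precision $\Omega\succ0$ is a function $c\exp(-\frac12(x-m)^\top\Omega(x-m))$ with $c>0$. Fix $\kappa>2\|\Sigma^{-1}\|$, and put

$$\kappa_k=4^k\kappa,\qquad J_k=(\kappa_k/2,\ 2\kappa_k).$$

The intervals $J_k$ are disjoint and increase with $k$.

**Step 1: matching one set of records.** Fix $B\neq\emptyset$, and put $k=|B|$ and $\gamma=1/\kappa_k$. Let

$$F=\Sigma_{SN}\Sigma_{NN}^{-1},\qquad C=\Sigma_{SS}-F\Sigma_{NS},$$

and define $F',C'$ from $\Sigma'$ in the same way. Let $T_B$ be the uniform mixture of the laws

$$\mathcal N(\mu_S+Fu,\ C+\gamma FF^\top),\qquad u\in\{-1,1\}^N .$$

This target does not depend on $\theta'$. Define

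$$\begin{aligned}
\Xi&=C+\gamma FF^\top-C'-\gamma F'F'^\top,\\
\Gamma'&=\gamma I+F'^+\,\Xi\,(F'^+)^\top,\\
m'_u&=u+F'^+\big(\mu_S-\mu'_S+(F-F')u\big).
\end{aligned}$$

Both $F$ and $F'$ have column space $\mathcal A_B^\perp\subseteq\mathbb R^S$, and $F'F'^+$ projects onto it. By (4), this space contains $\mu_S-\mu'_S$ and the columns of the symmetric matrix $\Xi$. Therefore

$$\mu'_S+F'm'_u=\mu_S+Fu,\qquad C'+F'\Gamma'F'^\top=C+\gamma FF^\top. \tag{8}$$

Since $F'$ has constant rank, $\Gamma'$ and $m'_u$ are continuous in $\theta'$. At $\theta'=\theta$ they equal $\gamma I$ and $u$. In particular $\Gamma'\succ0$ nearby.

Let $\nu'$ be the density of the uniform mixture of the laws $\mathcal N(\mu'_N+m'_u,\Gamma')$. Let $h'_B$ be $\nu'$ divided by the density of $X_N$ under $\theta'$. Under $\theta'$, the law of $X_S$ given $X_N=x_N$ is $\mathcal N(\mu'_S+F'(x_N-\mu'_N),C')$, also when $S$ and $N$ overlap. So (8) yields, for bounded measurable $f$,

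$$E_{\theta'}\big(h'_B(X_N)f(X_S)\big)=\int f\,dT_B. \tag{9}$$

The function $h'_B$ is a finite sum of bumps with precision $\Gamma'^{-1}-(\Sigma'_{NN})^{-1}$. At $\theta$ this precision is $\kappa_kI-\Sigma_{NN}^{-1}$. Its spectrum lies in $J_k$, because $\|\Sigma_{NN}^{-1}\|\le\|\Sigma^{-1}\|<\kappa/2$.

If $N=\emptyset$, we take $h'_B=1$ and $T_B=\mathcal N(\mu_S,\Sigma_{SS})$. Then (9) is immediate from (4).

**Step 2: comparing different sets.** If $\sigma^2\|\Omega\|<1$, a bump with precision $\Omega$ is the convolution of $e^{-|x|^2/2\sigma^2}$ with a bump of precision $(\Omega^{-1}-\sigma^2I)^{-1}$. Apply this to the bumps of each $h'_B$. Fix $\sigma>0$ so small that, at $\theta$ and for all $B$, the new precisions have spectrum in $J_{|B|}$. This remains true near $\theta$.

Multiply the new bumps by $\mathcal N(0,\gamma)$ densities in the substantive coordinates outside $N$. Their sum $\rho'_B$ is a function of all substantive coordinates. It is a finite sum of bumps with spectra in $J_{|B|}$, and

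$$h'_B(x_N)=\int\rho'_B(z)\,e^{-|x_N-z_N|^2/2\sigma^2}\,dz. \tag{10}$$

If $D\supsetneq B$, then $J_{|D|}$ lies above $J_{|B|}$. So a bump of $\rho'_D$ divided by a bump of $\rho'_B$ is again a bump, and its height is continuous in $\theta'$. Hence there is a constant $L\ge1$ such that, near $\theta$,

$$\rho'_D\le L\rho'_B\quad(\emptyset\ne B\subsetneq D),\qquad \int\rho'_B\le L .$$

Fix $\varepsilon>0$ with $\varepsilon L\,2^{|V_m|+1}<1$. For $B\ne\emptyset$ set

$$\lambda'_B=\sum_{D\supseteq B}(-1)^{|D\setminus B|}\,\varepsilon^{|D|}\rho'_D .$$

The terms with $D\neq B$ total less than $\frac12\varepsilon^{|B|}\rho'_B$ in absolute value. Therefore $\lambda'_B>0$ everywhere, and

$$\sum_{B\ne\emptyset}\int\lambda'_B\le\tfrac32\,\varepsilon L\,2^{|V_m|}<1.$$

Möbius inversion gives

$$\sum_{D\supseteq B}\lambda'_D=\varepsilon^{|B|}\rho'_B. \tag{11}$$

**Step 3: the mechanism.** Draw a set $D$ and a point $z$, independently of $X$, with density $\lambda'_D(z)$ for $D\ne\emptyset$. Put $D=\emptyset$ with the remaining probability. Draw further independent radii $\tau_j$, one for each substantive variable, with $P(\tau_j\ge s)=e^{-s^2/2\sigma^2}$ for $s\geq0$.

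All these draws can be realized as measurable functions of the shared Gaussian noise parent. When $|V_m|=1$ we use the indicator's own error. Define

$$R_i=0\iff i\in D\ \text{ and }\ |X_j-z_j|\le\tau_j\text{ for all }j\in N_i .$$

This mechanism respects $G$, since $G$ is saturated. The event $R_B=0$ requires $D\supseteq B$ and one inequality for each $j\in N_B$. By (10) and (11),

$$P(R_B=0\mid X=x)=\int\sum_{D\supseteq B}\lambda'_D(z)\,e^{-|x_N-z_N|^2/2\sigma^2}dz=\varepsilon^{|B|}h'_B(x_N).$$

**Step 4: the manifest distribution.** By (9), $P(X_S\in\cdot\,,R_B=0)=\varepsilon^{|B|}T_B$ for $B\ne\emptyset$, whatever $\theta'$ is. The law of $X_{V_o}$ is also fixed, by (4) with $B=\emptyset$. Inclusion–exclusion gives

$$P(X_{S_B}\in\cdot\,,\ R_B=0,\ R_{V_m\setminus B}=1)=\sum_{D\supseteq B}(-1)^{|D\setminus B|}P(X_{S_B}\in\cdot\,,\ R_D=0).$$

So the whole manifest distribution is the same for all $\theta'$.

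Each value of $D$ has positive probability and the radii are unbounded. Hence every pattern has positive probability given any $x$, and the manifest distribution is strictly positive.

Finally take $\theta'=\theta$. Given $R_B=0$, the cumulant generating function of $v^\top X_N$ at $s$ is a quadratic plus $\sum_j\log\cosh(sv_j)$. This is not quadratic unless $v=0$. Lemma 1 gives $\mathcal G_B=\mathcal A_B(\Sigma)$, and since $\theta$ is regular, the manifest distribution is nondegenerate. □

### 8.3 A Lemma Used in Theorem 4

**Lemma 3.** *Let $T$ be connected in the sense of Section 5.1, with $Z\in T$ and $|T|\ge2$. Then some $j\in T\setminus\{Z\}$ has a nonzero coefficient in the regression of $Z$ on $T\setminus\{Z\}$ and leaves $T\setminus\{j\}$ connected.*

*Proof.* Put $\Omega=\Sigma_{TT}^{-1}$. The coefficient of $X_j$ is $-\Omega_{Zj}/\Omega_{ZZ}$. Some coefficient is nonzero, since otherwise $Z$ would be isolated. Among such $j$, choose one for which the component $T_1$ of $Z$ in $T\setminus\{j\}$ is largest. Suppose that $T_2=T\setminus(T_1\cup\{j\})$ is nonempty.

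The covariance matrix of $T\setminus\{j\}$ is block diagonal on $T_1$ and $T_2$. So is its inverse, which is a Schur complement of $\Omega$. Hence

$$\Omega_{Zk}=\Omega_{Zj}\Omega_{jk}/\Omega_{jj}\qquad(k\in T_2).$$

In the regression of $X_j$ on $T\setminus\{j\}$, the coefficients on $T_2$ are $\Sigma_{T_2T_2}^{-1}\Sigma_{T_2j}$. They are not all zero, because $T$ is connected. So some $k\in T_2$ has $\Omega_{jk}\ne0$, and thus $\Omega_{Zk}\ne0$. But $T_1\cup\{j\}$ is connected and avoids $k$. This contradicts the choice of $j$. □
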